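\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\CA}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=3pt,topsep=4pt}

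\title{\bfseries Anchor-free entropy inequalities for quantum convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodarzi proved that the entropy of discrete quantum convolution is submodular relative to a fixed nonempty block of inputs, the anchor. For independent inputs of odd prime local dimension, we extend this theorem from subsets of inputs to subspaces of weight vectors and use the extension to remove the anchor. After a symmetrization of the weights, a fractional cover bounds the entropy of the full convolution, up to a remainder measuring the magic of the inputs, if and only if it crosses every cut with weight at least one. No remainder is needed for covers by two partitions, or for permutation-invariant covers unless there are exactly three inputs. For stabilizer mixtures, neither the remainder nor the symmetrization is needed; in general, neither can be dropped. With equal weights and no symmetrization, the $m$-fold convolution of any state has at most $(m+1)/2$ times the entropy of its two-fold convolution. For pure states this lowers the Pl\"unnecke--Ruzsa exponent from $m-1$ to $(m+1)/2$, within $1/2$ of optimal. For parity-symmetric states we determine all linear inequalities among the entropies of repeated convolutions, on any finite set of scales that does not contain both $2$ and $3$.
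\end{abstract}

\section{Introduction}

Many sumset estimates have entropic forms that follow from one fact. If $X_i$ are independent, finitely supported random variables in an abelian group, then $A\mapsto H(\sum_{i\in A}X_i)$ is monotone and submodular, and it vanishes at the empty set \cite{KV,MMT}. Two kinds of inequality result. Those of Pl\"unnecke--Ruzsa type bound the growth relative to a summand common to all terms, which we call an \emph{anchor} \cite{Tao,MMT}. Those of Han--Shearer type \cite{Han,MMT} need no anchor:
\begin{equation}\label{classical}
 H\Big(\sum_{i\in M}X_i\Big)\le\sum_J\alpha_J\,H\Big(\sum_{i\in J}X_i\Big)
\end{equation}
for every fractional cover $(\alpha_J)$ of $M$.

Bu, Gu, and Jaffe introduced a convolution of qudit states and conjectured that it satisfies a form of strong subadditivity \cite{BGJ,BGJRuzsa}. Goodarzi \cite{Goodarzi} proved the conjecture and established the anchored half of the classical theory. He attaches a convolution $\CA_A$ to each admissible set $A$ of weighted inputs. His main theorem \cite[Theorem 4.1]{Goodarzi} says that, for every \emph{nonempty} admissible $R$, the gain $J\mapsto S(\CA_{R\cup J})-S(\CA_R)$ extends to a polymatroid rank function. Consequently,
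\begin{equation}\label{anchored}
 S(\CA_{R\cup M})-S(\CA_R)\le\sum_J\alpha_J\big(S(\CA_{R\cup J})-S(\CA_R)\big).
\end{equation}
One application is the bound $\delta_q[\rho]^{m-1}$ for the multiplicative entropy growth of an $m$-fold convolution, where $\delta_q$ is the quantum doubling constant. To our knowledge these are the strongest inequalities of this kind so far.

The anchor cannot simply be deleted from \eqref{anchored}. Place one pure stabilizer state at the inputs in $B\subset M$ and a complementary one at the others. A convolution is then pure if its inputs lie on one side of the cut $(B,M\setminus B)$, and maximally mixed otherwise. A quantum form of \eqref{classical} therefore requires the sets $J$ to cross every cut with total weight at least one. We call such an $\alpha$ a \emph{cut cover}. This paper shows that cuts are the only obstruction in several settings, and bounds the failure in general.

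\subsection{Main results}

The local dimension $d$ is an odd prime and the inputs are independent. We write $f(A)$ for the convolution entropy, which equals $S(\CA_A)$ when $A$ is admissible and is defined for every nonempty $A$. Its average over sign changes and simultaneous inversion of the weights is $\bar f(A)$. For unit weights and parity-symmetric inputs, $\bar f=f$.

\begin{itemize}
\item Our main result (Theorem~\ref{main}) extends $f$ to a submodular function on the lattice of all subspaces of weight vectors. This contains \cite[Theorem 4.1]{Goodarzi}. It also gives the missing case $R=\varnothing$: the inequality
\begin{equation}\label{intro-main}
 \bar f(M)\le\sum_J\alpha_J\bar f(J)+\sum_{i\in M}\mu(\rho_i)
\end{equation}
holds for all inputs if and only if $\alpha$ is a cut cover. Here $\mu$ is the convex roof of the self-convolution entropy of pure states. For mixtures of stabilizer states, $\mu$ vanishes and $\bar f$ may be replaced by $f$.

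\item For arbitrary inputs, the remainder can be omitted when the cut cover is the average of two partitions, or when it is permutation invariant and $|M|\ne3$. For example,
\begin{equation}\label{intro-cycle}
 2\bar f(1234)\le\bar f(12)+\bar f(23)+\bar f(34)+\bar f(41).
\end{equation}
This is not a consequence of anchored submodularity: the function $|A|-1$ is nonnegative, has polymatroidal gains at every nonempty anchor, and violates \eqref{intro-cycle}.

\item For unit weights we obtain bounds with no symmetrization. The entropy $f_m(\rho)$ of the $m$-fold convolution of any state satisfies
\begin{equation}\label{intro-growth}
 f_m(\rho)\le\frac{m+1}{k}\,f_k(\rho),\qquad 2\le k\le m
\end{equation}
(Theorem~\ref{growth}). For pure states the growth bound $\delta_q^{\,m-1}$ becomes $\delta_q^{\,(m+1)/2}$, and no exponent below $m/2$ is possible. We also strengthen \eqref{anchored} for suitable nonstabilizer anchors (Corollary~\ref{strong-anchor}).

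\item For parity-symmetric states, we describe the closed cone generated by the profiles $(f_m(\rho))_{m\in T}$, for every finite $T$ not containing both $2$ and $3$ (Theorem~\ref{profiles}). In particular, for pure symmetric states and $m\ge4$, the optimal exponent is exactly $m/2$.
\end{itemize}

The qualifications above are needed. Without symmetrization, \eqref{intro-cycle} is false. For large $d$, its three-input analogue is false even for a repeated pure symmetric state (Proposition~\ref{limits}).

\subsection{Proof method}

A convolution is the restriction of the joint input to the Weyl operators associated with a line of weight vectors. We allow any subspace $W$ in place of the line and study the resulting entropy $s(W)$. It is submodular, and for pure inputs it satisfies $s(W)=s(W^\perp)$. The second property is the one that distinguishes this setting from the classical one.

Two partitions of $M$ give two subspaces. Their intersection is the line of the full convolution, and their sum is the cut space of a graph with edge set $M$. We show that, when this graph is $2$-connected, its cut space has at least the symmetrized entropy of the full convolution. The proof removes one edge at a time. Submodularity handles deletion, and duality turns contraction into deletion. General covers are then treated by hypergraph splitting-off, and mixed inputs by a chain rule for Holevo information.

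Several ingredients are borrowed. Submodularity of $s$ is an instance of Petz's strong subadditivity for commuting squares \cite{Petz}, and we use the short proof of Gao, Junge, and LaRacuente \cite[Corollary 2.3]{GJL}. They also prove a complementarity identity related to our duality \cite[Theorem 2.9]{GJL}; see \cite{DT} for related bosonic inequalities. Our proof of duality adapts the kernel computation in \cite[Proposition 3.6]{Goodarzi}. Comparing row sums with column sums is a device of Gowers, Green, Manners, and Tao \cite{GGMT}. The combinatorial inputs are theorems of Tutte \cite{Tutte} and of B\'erczi, Chandrasekaran, Kir\'aly, and Kulkarni \cite{BCKK}. Hypergraph cuts also govern the distillation of GHZ states \cite{VC}.

\paragraph{Organization of the paper.}
Section~\ref{sec-prelim} sets up notation. Section~\ref{sec-method} introduces the subspace entropy, and Section~\ref{sec-main} proves the main theorem. Growth bounds, profiles, and counterexamples are in Section~\ref{sec-cor}. Section~\ref{sec-end} lists what remains open.

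\section{Preliminaries}\label{sec-prelim}

Let $d$ be an odd prime, $\F=\mathbb Z/d\mathbb Z$, $\omega=e^{2\pi i/d}$, and $D=d^n$. Each input is a state of $n$ qudits, with Hilbert space $\ell^2(\F^n)$ and phase space $V=\F^n\times\F^n$.

\subsection{Weyl operators and characteristic functions}

For $x=(p,r)\in V$, put $w(x)=\omega^{-p\cdot r/2}Z^pX^r$, where $X^r\ket j=\ket{j+r}$ and $Z^p\ket j=\omega^{p\cdot j}\ket j$. These operators are an orthonormal basis for the inner product $D^{-1}\Tr(a^\dagger b)$. They satisfy
\[
 w(x)w(y)=\omega^{[x,y]/2}w(x+y),\qquad [(p,r),(p',r')]=p\cdot r'-r\cdot p'.
\]
A state expands as $\rho=D^{-1}\sum_x\Xi_\rho(x)w(x)$, with $\Xi_\rho(x)=\Tr[\rho\,w(-x)]$.

The parity unitary $\ket j\mapsto\ket{-j}$ conjugates $w(x)$ to $w(-x)$. A state commuting with it is \emph{parity-symmetric}. We say that $\rho$ has \emph{stabilizer space} $L\le V$ if $|\Xi_\rho|$ is the indicator function of $L$. Such a state is a normalized projection of rank $d^{\,n-\dim L}$. The pure stabilizer states are those with $\dim L=n$, and a \emph{stabilizer mixture} is a convex combination of them.

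\subsection{Weighted convolutions and covers}

Fix inputs $(\rho_i)_{i\in\cI}$ and weights $q\in(\F^\times)^{\cI}$, with $\cI$ finite. We identify $\F^A$ with the vectors of $\F^\cI$ supported in $A$. We write $e_i$ for the unit vectors, $q_A=\sum_{i\in A}q_ie_i$, and $\perp$ for orthogonality under the dot product. Following \cite{Goodarzi}, $A$ is \emph{admissible} if $q_A\cdot q_A=c^2$ for some $c\neq0$. Its convolution $\CA_A$ is then the state with
\begin{equation}\label{conv}
 \Xi_{\CA_A}(x)=\prod_{i\in A}\Xi_{\rho_i}(q_ix/c).
\end{equation}
For two inputs this is the convolution of \cite{BGJ}. For two copies of $\rho$ with equal weights, $\delta_q[\rho]=\exp(S(\CA_{12})-S(\rho))$ is the balanced quantum doubling constant \cite{BGJRuzsa}; its subscript does not refer to the weights.

Nonnegative numbers $\alpha_J$, indexed by the nonempty $J\subseteq M$, form a \emph{fractional cover} if $\sum_{J\ni i}\alpha_J\ge1$ for all $i\in M$. A polymatroid rank function is a monotone submodular set function $g$ with $g(\varnothing)=0$. It satisfies $g(M)\le\sum_J\alpha_Jg(J)$ for every fractional cover; see the end of the proof of \cite[Theorem 4.1]{Goodarzi}.

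A set $J$ \emph{crosses} $B$ if it meets both $B$ and $M\setminus B$. For $|M|\ge2$, we call $\alpha$ a \emph{cut cover} if
\begin{equation}\label{cut}
 \sum_{J\text{ crosses }B}\alpha_J\ge1\qquad\text{whenever }\varnothing\ne B\subsetneq M.
\end{equation}
Taking singletons for $B$ shows that a cut cover is a fractional cover.

\section{The subspace-entropy method}\label{sec-method}

\subsection{Entropy of a subspace of weights}

Let $m=|\cI|$. For $z\in V^\cI$, put $w(z)=\bigotimes_iw(z_i)$. For a subspace $W\le\F^\cI$, let $\widehat W\le V^\cI$ be the span of the vectors $u\otimes x=(u_ix)_i$ with $u\in W$ and $x\in V$. It has $D^{2\dim W}$ elements, and its symplectic complement is $\widehat{W^\perp}$. Hence the channel
\begin{equation}\label{twirl}
 \cE_W(a)=\frac1{|\widehat{W^\perp}|}\sum_{z\in\widehat{W^\perp}}w(z)\,a\,w(z)^\dagger
\end{equation}
fixes $w(z)$ for $z\in\widehat W$ and annihilates all other Weyl operators. In particular, $\cE_U\cE_W=\cE_{U\cap W}$.

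\begin{definition}
The \emph{subspace entropy} of a joint state $\varrho$ of the inputs is
\[
 s(W)=S(\cE_W\varrho)-(m-\dim W)\log D .
\]
\end{definition}

Thus $s(0)=0$ and $s(\F^A)=S(\varrho_A)$.

\begin{proposition}\label{basic}
Let $U,W\le\F^\cI$.
\begin{enumerate}
\item If $W\le\F^A$, then $s(W)$ can be computed from $\varrho_A$ with index set $A$. If also $U\le\F^{\cI\setminus A}$ and $\varrho=\varrho_A\otimes\varrho_{\cI\setminus A}$, then $s(U\oplus W)=s(U)+s(W)$.
\item $s(U)+s(W)\ge s(U\cap W)+s(U+W)$.
\item If $\varrho$ is pure, then $s(W)=s(W^\perp)$.
\item $s(U)+s(W)\ge s(U\cap W^\perp)+s(W\cap U^\perp)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the first case, $\cE_W\varrho$ is the tensor product of $\cE_W\varrho_A$ with a maximally mixed state. In the second, $\cE_{U\oplus W}\varrho=\cE_W\varrho_A\otimes\cE_U\varrho_{\cI\setminus A}$.

(ii) For any state $\sigma$, the relative entropy of $\sigma$ with respect to $\cE_W\sigma$ is $S(\cE_W\sigma)-S(\sigma)$, because $\log\cE_W\sigma$ is invariant under the conjugations in \eqref{twirl}. Take $\sigma=\cE_{U+W}\varrho$ and apply $\cE_U$ to both arguments. Data processing gives
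\[
 S(\cE_W\varrho)-S(\cE_{U+W}\varrho)\ge S(\cE_{U\cap W}\varrho)-S(\cE_U\varrho).
\]
The dimension terms in $s$ cancel.

(iii) Let $\varrho=\proj\psi$, $\sigma=\cE_W\varrho$, and $k=\dim W$. The state $\cE_{W^\perp}\varrho$ is the uniform mixture of the vectors $w(z)\ket\psi$ with $z\in\widehat W$. It therefore has the same nonzero spectrum as the Gram matrix
\[
 \Gamma(y,z)=|\widehat W|^{-1}\Tr[\sigma\,w(y)^\dagger w(z)],\qquad y,z\in\widehat W.
\]
The operators $w(z)$, $z\in\widehat W$, span a $*$-algebra containing $\sigma$, and they are orthonormal for $D^{-m}\Tr(a^\dagger b)$. Let $R_a$ denote right multiplication by $a$ on this algebra, and put $c=D^m/|\widehat W|=D^{m-2k}$. Then $\Gamma$ is the matrix of $R_{c\sigma}$. Computing in the same basis gives $\Tr R_a=c^{-1}\Tr a$. With $\eta(t)=-t\log t$, we obtain
\[
 S(\Gamma)=\Tr R_{\eta(c\sigma)}=c^{-1}\Tr\eta(c\sigma)=S(\sigma)-\log c.
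\]
Hence $s(W^\perp)=S(\Gamma)-k\log D=S(\sigma)-(m-k)\log D=s(W)$.

(iv) Purify $\varrho$ with registers indexed by a second copy $\cI'$ of $\cI$. Apply (ii) to $U$ and $W^\perp\oplus\F^{\cI'}$. In the enlarged space, the second subspace is the orthogonal complement of $W$. The intersection is $U\cap W^\perp$, and the sum is the orthogonal complement of $W\cap U^\perp$. Now use (i) and (iii).
\end{proof}

\subsection{Convolutions as lines}

From now on $\varrho=\bigotimes_i\rho_i$. For nonempty $A$, define
\[
 f(A)=f^q(A)=s(\F q_A).
\]

\begin{lemma}\label{lines}
\begin{enumerate}
\item Suppose $\kappa=q_A\cdot q_A\ne0$. Then $f(A)$ is the entropy of the first factor in
\[
 \ell^2(\F^\cI\otimes\F^n)=\ell^2(q_A\otimes\F^n)\otimes\ell^2(q_A^\perp\otimes\F^n).
\]
If $A$ is admissible, then $f(A)=S(\CA_A)$.
\item $f$ is nonnegative and monotone, with $f(\{i\})=S(\rho_i)$. If $A\cap B\ne\varnothing$, then
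\[
 f(A)+f(B)\ge f(A\cap B)+f(A\cup B).
\]
\item If each $\rho_i$ has a stabilizer space $L_i$, then $f(A)=(n-\dim\bigcap_{i\in A}L_i)\log d$, whatever the weights.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In this factorization, $w(q_A\otimes(p,r))$ acts as $w(\kappa p,r)\otimes1$. Thus $\cE_{\F q_A}$ replaces the second factor, of dimension $D^{m-1}$, by the maximally mixed state. If $\kappa=c^2$, then $w(q_A\otimes(p,r)/c)=w(cp,r/c)\otimes1$. A dilation of the computational basis conjugates $w(cp,r/c)$ to $w(p,r)$, and so carries the reduced state to \eqref{conv}.

(ii) We use Proposition~\ref{basic}(i) and (ii). For $\varnothing\neq A\subseteq B$, the subspaces $\F q_B$ and $\F^{B\setminus A}$ have zero intersection and sum $\F q_A\oplus\F^{B\setminus A}$. This gives monotonicity, and hence nonnegativity. For intersecting $A$ and $B$, take $\F q_A\oplus\F^{B\setminus A}$ and $\F q_B\oplus\F^{A\setminus B}$. Their intersection is $\F q_{A\cup B}$ and their sum is $\F q_{A\cap B}\oplus\F^{A\triangle B}$. The entropies of the individual inputs cancel.

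(iii) The state $\cE_{\F q_A}\varrho$ has stabilizer space $q_A\otimes\bigcap_{i\in A}L_i$.
\end{proof}

When $\kappa=0$, the operators $w(q_A\otimes x)$ commute, and $f(A)+\log D$ is the Shannon entropy of their joint measurement. So $f$ has a physical meaning on every nonempty subset. Part (ii), applied to $K$ and $M\setminus\{i\}$, gives
\begin{equation}\label{dimin}
 f(K)-f(K\setminus\{i\})\ge f(M)-f(M\setminus\{i\})\ge0,\qquad i\in K\subseteq M,\quad|K|\ge2.
\end{equation}
The next lemma compares the gain of an input in a subspace with its gain in a line. Let $\pi_i$ set the $i$th coordinate to zero.

\begin{lemma}\label{exchange}
If $u\in W$ and $e_i\notin W$, then $s(W)-s(\pi_iW)\ge s(\F u)-s(\F\pi_iu)$.
\end{lemma}

\begin{proof}
Let $U=\F u+\F e_i=\F\pi_iu\oplus\F e_i$. Then $U\cap W=\F u$ and $U+W=\pi_iW\oplus\F e_i$. Apply Proposition~\ref{basic}(i) and (ii), and cancel $S(\rho_i)$.
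\end{proof}

\subsection{Reduction to pure inputs}

Write each $\rho_i$ as the average of a finite ensemble of pure states, with independent random labels $X_i$. Let $f_X$ be the function $f$ for the pure inputs selected by $X=(X_i)_i$, and put
\[
 \chi(A)=f(A)-\E f_X(A).
\]

\begin{lemma}\label{holevo}
For any fixed weights, $\chi\ge0$, and $\chi(M)\le\sum_J\alpha_J\chi(J)$ for every fractional cover of $M$.
\end{lemma}

\begin{proof}
We may take $\cI=M$ and order this set. Let $O_A$ be the output of $\cE_{\F q_A}$ on the selected inputs. By the chain rule,
\[
 \chi(A)=I(X:O_A)=\sum_{i\in M}I(X_i:O_A\mid X_{<i}),
\]
and all terms are nonnegative.

Fix $i\in J$ and condition on $X_{<i}$. Given $X_i$, the joint input is a product state, and its factors outside $J$ do not depend on $X_i$. Starting from $O_J$, replace the registers outside $J$ by these factors. The result is the output of the channel $\cE_{\F q_J\oplus\F^{M\setminus J}}$. Applying $\cE_{\F q_M}$ now produces $O_M$. By data processing,
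\[
 I(X_i:O_J\mid X_{<i})\ge I(X_i:O_M\mid X_{<i}).
\]
Sum over $i\in J$, and then over $J$ with weights $\alpha_J$.
\end{proof}

\section{Submodularity without an anchor}\label{sec-main}

Let $\theta$ be the random weight vector $\theta_i=\varepsilon_iq_i^{\,\varepsilon}$, where $\varepsilon$ and the $\varepsilon_i$ are independent uniform signs. With $\theta W$ denoting coordinatewise multiplication, set
\[
 \bar f(A)=\E f^\theta(A),\qquad\bar s(W)=\E\,s(\theta W).
\]
Lemma~\ref{lines}(ii) and \eqref{dimin} also hold for $\bar f$. Changing the sign of a weight amounts to applying parity to that input. Hence $\bar f=f$ for unit weights and parity-symmetric inputs.

Let $f_m(\rho)$ denote the value of $f$ on $m$ copies of $\rho$ with unit weights. Define
\[
 \mu(\rho)=\inf\Big\{\sum_xp_xf_2(\psi_x):\ \rho=\sum_xp_x\psi_x\Big\},
\]
where the infimum is over finite ensembles of pure states. For pure $\psi$, we have $\mu(\psi)=\log\delta_q[\psi]$ whenever the balanced binary convolution exists; this is the magic measure of \cite{BGJRuzsa}. By Lemma~\ref{lines}(iii), $\mu$ vanishes on stabilizer mixtures.

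\begin{theorem}\label{main}
Let $(\rho_i)_{i\in\cI}$ be independent inputs with nonzero weights, and let $M\subseteq\cI$ with $|M|\ge2$.
\begin{enumerate}
\item The convolution entropies $S(\CA_A)$ are the values on the lines $\F q_A$ of a submodular function $s$ on the subspace lattice of $\F^\cI$, which is invariant under $\perp$ when the inputs are pure. For each nonempty $R$, the function $J\mapsto f(R\cup J)-f(R)$ is a polymatroid rank function on $\cI\setminus R$.
\item Every cut cover $\alpha$ of $M$ satisfies
\begin{equation}\label{main-ineq}
 \bar f(M)\le\sum_J\alpha_J\bar f(J)+\sum_{i\in M}\mu(\rho_i).
\end{equation}
If the inputs are stabilizer mixtures, then $f(M)\le\sum_J\alpha_Jf(J)$ for the given weights.
\item A cut cover $\alpha$ satisfies
\begin{equation}\label{exact}
 \bar f(M)\le\sum_J\alpha_J\bar f(J)
\end{equation}
for arbitrary inputs in each of the following cases:
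\begin{enumerate}[label=\textup{(\alph*)}]
\item $\alpha=\frac12(\mathbf 1_P+\mathbf 1_Q)$ for two partitions $P$ and $Q$ of $M$;
\item $\alpha_J$ depends only on $|J|$, and $|M|\ne3$.
\end{enumerate}
\item If $\alpha\ge0$ is not a cut cover, then for every $n$ and all weights there are pure stabilizer inputs violating all the inequalities in \textup{(ii)} and \textup{(iii)}.
\end{enumerate}
\end{theorem}

The key step concerns graphs. Let $G$ be an oriented multigraph whose edges are the inputs in $M$. Its \emph{cut space} $\mathsf B(G)\le\F^M$ is the row space of its signed incidence matrix. Its \emph{cycle space} is $\mathsf Z(G)=\mathsf B(G)^\perp\cap\F^M$. If the edge $i$ is not a loop, then
\begin{equation}\label{minors}
 \pi_i\mathsf B(G)=\mathsf B(G\setminus i),\qquad\pi_i\mathsf Z(G)=\mathsf Z(G/i).
\end{equation}
Call $G$ \emph{nonseparable} if any two distinct edges lie on a common cycle, that is, if its cycle matroid is connected. Tutte \cite{Tutte} proved that, for each element of a connected matroid, its deletion or its contraction is connected.

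\begin{proposition}\label{graph}
If the inputs are pure and $G$ is nonseparable, then $\bar s(\mathsf B(G))\ge\bar f(M)$.
\end{proposition}

\begin{proof}
We have $(\theta W)^\perp=\theta^{-1}W^\perp$, and $\theta^{-1}$ has the same law as $\theta$. So Proposition~\ref{basic}(i) and (iii) give
\begin{equation}\label{dual}
 \bar s(\mathsf B(G))=\bar s(\mathsf Z(G)),
\end{equation}
and the same holds for every minor of $G$.

We use induction on $|M|$. For one edge, both sides of the claim are zero. Let $|M|\ge2$, fix $i\in M$, and put $\Delta=\bar f(M)-\bar f(M\setminus\{i\})$. The edge $i$ is not a loop, and it lies on a cycle. The signed vector of this cycle belongs to $\mathsf Z(G)$. The incidence row of an endpoint of $i$ belongs to $\mathsf B(G)$. Both vectors have entries in $\{0,\pm1\}$ and a nonzero $i$th entry. By orthogonality, $e_i$ belongs to neither space.

Let $W$ be either space, let $u\in W$ be the vector just described, and let $K$ be its support. Then $i\in K$ and $|K|\ge2$. Apply Lemma~\ref{exchange} to $\theta W$ and $\theta u$, and average. The law of $\theta$ absorbs the signs of $u$, so \eqref{dimin} yields
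\begin{equation}\label{step}
 \bar s(W)-\bar s(\pi_iW)\ge\bar f(K)-\bar f(K\setminus\{i\})\ge\Delta.
\end{equation}
If $G\setminus i$ is nonseparable, take $W=\mathsf B(G)$. Otherwise $G/i$ is nonseparable, and we take $W=\mathsf Z(G)$. In both cases \eqref{minors}, \eqref{dual}, and the induction hypothesis give $\bar s(\pi_iW)\ge\bar f(M\setminus\{i\})$. Adding \eqref{step} and using \eqref{dual} completes the induction.
\end{proof}

We also use the splitting-off theorem of \cite[Theorem 1.1]{BCKK}. Let $\alpha$ be nonnegative rational weights on the nonempty subsets of $M$, and let $v\in M$. Consider two operations on sets of size at least two that contain $v$:
\begin{itemize}
\item \emph{trimming} moves weight $t>0$ from $J$ to $J\setminus\{v\}$;
\item \emph{merging} takes $J,J'$ with $J\cap J'=\{v\}$, subtracts weight $t>0$ from each, and adds weight $t$ to $J\cup J'$.
\end{itemize}
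The theorem gives a finite sequence of these operations, keeping all weights nonnegative, with two properties. At the end, no set of size at least two containing $v$ has positive weight. For every two elements other than $v$, the minimum weight of a cut separating them is unchanged. (It is stated for integer weights, and the rational case follows by scaling.)

\begin{proof}[Proof of Theorem~\ref{main}]
Part (i) follows from Proposition~\ref{basic} and Lemma~\ref{lines}.

\medskip
\emph{Part (iii)(a).} By Lemma~\ref{holevo}, averaged over $\theta$, we may assume that the inputs are pure. Form the bipartite multigraph $G$ with vertex set $P\sqcup Q$, in which the edge $i\in M$ is directed from the block of $P$ containing $i$ to the block of $Q$ containing $i$.

Condition \eqref{cut} says that, whenever the edges are split into two nonempty classes, at least two vertices meet both classes. Thus $G$ is connected and has no cut vertex. It has no loops, so it is nonseparable.

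Let $W_P$ and $W_Q$ be spanned by the indicator vectors of the blocks of $P$ and $Q$. Then $W_P+W_Q=\mathsf B(G)$. Since $G$ is connected, $W_P\cap W_Q$ is the line spanned by the indicator vector of $M$. Propositions~\ref{basic} and~\ref{graph} give
\[
 \sum_{J\in P}\bar f(J)+\sum_{J\in Q}\bar f(J)=\bar s(W_P)+\bar s(W_Q)\ge\bar f(M)+\bar s(\mathsf B(G))\ge2\bar f(M).
\]

\emph{Part (iii)(b).} The case $|M|=2$ is trivial, so let $m=|M|\ge4$. Let $F_k$ be the average of $\bar f$ over the $k$-subsets of $M$. By Lemma~\ref{lines}(ii), the sequence $F_1,\dots,F_m$ is concave. Part (a) gives \eqref{intro-cycle} on every $4$-subset, and hence $F_4\le2F_2$.

By concavity, $c_k=(k+1)F_k-kF_{k+1}$ is nondecreasing in $k$, and
\[
 c_3=4F_3-3F_4\ge2F_2-F_4\ge0.
\]
So $F_k/k$ is nonincreasing for $k\ge3$. Together with $F_4/4\le F_2/2$, this proves
\begin{equation}\label{han}
 \frac{F_\ell}{\ell}\le\frac{F_k}{k},\qquad2\le k\le\ell\le m,\quad(k,\ell)\ne(2,3).
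\end{equation}
Let $\beta_k$ be the common value of $\alpha_J$ for $|J|=k$. A singleton cut gives $\sum_{k\ge2}\beta_k\binom{m-1}{k-1}\ge1$. Therefore
\[
 \sum_J\alpha_J\bar f(J)\ge\sum_{k\ge2}\beta_k\binom mk\frac kmF_m\ge F_m.
\]

\emph{Part (ii).} First let the inputs be pure. Approximating from above, we may take $\alpha$ rational. We use induction on $|M|$; for a singleton, \eqref{main-ineq} holds with any nonnegative $\alpha$. Fix $v\in M$ and put
\[
 \Delta=\bar f(M)-\bar f(M\setminus\{v\}),\qquad\Delta'=\max\{0,\Delta-\mu(\rho_v)\}.
\]
We claim that each trimming or merging of weight $t$ lowers the cost $\sum_J\alpha_J\bar f(J)$ by at least $t\Delta'$. For trimming, this follows from \eqref{dimin}.

For merging, write $J=A\cup\{v\}$ and $J'=B\cup\{v\}$, with $A$ and $B$ disjoint and nonempty. Add a new input $v'$ with the same state and weight as $v$. Since $(1,1)$ and $(1,-1)$ span orthogonal complements in $\F^2$, duality gives $\bar f(\{v,v'\})=\mu(\rho_v)$. Consider the partitions
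\[
 P=\{A\cup\{v\},\,B\cup\{v'\}\},\qquad Q=\{A\cup B,\,\{v,v'\}\}.
\]
A nontrivial cut crossed by no block of one partition is crossed by both blocks of the other. So their average is a cut cover. Part (iii)(a) and monotonicity give
\[
 \bar f(J)+\bar f(J')+\bar f(A\cup B)+\mu(\rho_v)\ge2\bar f(J\cup J').
\]
Using \eqref{dimin} again, we obtain
\[
 \bar f(J)+\bar f(J')-\bar f(J\cup J')\ge\bar f(J\cup J')-\bar f(A\cup B)-\mu(\rho_v)\ge\Delta-\mu(\rho_v).
\]
The left side is also nonnegative, by Lemma~\ref{lines}(ii). This proves the claim.

Now split off $v$. The total weight of the sets of size at least two containing $v$ starts at one or more and ends at zero. Each operation reduces it by exactly $t$. Hence the cost falls by at least $\Delta-\mu(\rho_v)$. The final weights form a cut cover of $M\setminus\{v\}$, unless that set is a singleton. The induction hypothesis now gives \eqref{main-ineq}.

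For mixed inputs, choose pure ensembles and apply \eqref{main-ineq} to each outcome. Average over the outcomes, add Lemma~\ref{holevo} averaged over $\theta$, and take the infimum over the ensembles. For stabilizer mixtures, choose stabilizer ensembles. By Lemma~\ref{lines}(iii), each outcome has $\bar f=f$ and no remainder, so Lemma~\ref{holevo} can be applied with the given weights.

\medskip
\emph{Part (iv).} Suppose \eqref{cut} fails at $B$. Use $\ket0$ on $B$ and the uniform superposition on $M\setminus B$. Their stabilizer spaces intersect trivially. By Lemma~\ref{lines}(iii), $f(J)=\bar f(J)$ is $\log D$ if $J$ crosses $B$ and zero otherwise. All remainders vanish.
\end{proof}

\begin{remark}
For even $m\ge4$, the two perfect matchings of a cycle give
\[
 \bar f(M)\le\frac12\sum_{i\in\mathbb Z/m\mathbb Z}\bar f(\{i,i+1\}).
\]
For pure inputs, chaining anchored submodularity around the same cycle gives $m-1$ of these terms, each with coefficient one.
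\end{remark}

\section{Entropy inequalities from the subspace lattice}\label{sec-cor}

The given inputs have unit weights throughout this section. If $m$ is a nonzero square in $\F$, then $f_m(\rho)$ is the entropy of the balanced $m$-input convolution of \cite{Goodarzi}.

\subsection{Pl\"unnecke--Ruzsa inequalities with fixed signs}

\begin{theorem}\label{growth}
Let $2\le k\le m$. Any $m$ independent inputs, indexed by $M$, satisfy
\[
 f(M)\le\frac{m+2}{k}\binom mk^{-1}\sum_{|J|=k}f(J).
\]
Every state $\rho$ satisfies $f_m(\rho)\le\frac{m+1}{k}f_k(\rho)$. If $\rho$ is parity-symmetric and $(k,m)\ne(2,3)$, then $f_m(\rho)\le\frac mkf_k(\rho)$.
\end{theorem}

\begin{proof}
The last assertion is \eqref{han}, and is trivial for $k=m$. For the others, let $\phi_a$ be the average of $f$ over the $a$-subsets of $\cI$. We first show that
\begin{equation}\label{fixed}
 \phi_a\le\frac{a+1}{2}\phi_2,\qquad2\le a<|\cI|.
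\end{equation}
We may assume $a\ge3$. Lemma~\ref{holevo}, applied to the cover by pairs, shows that the average of $\chi$ on $a$-sets is at most $a/2$ times its average on pairs. So it suffices to treat pure inputs.

Let $\phi_a^-$ be the average of $s(\F(\sum_{i\in A}e_i-e_b))$ over $a$-sets $A$ and indices $b\notin A$. By Lemma~\ref{lines}(ii), this sequence is concave and $\phi_a\le\phi_a^-$. By duality, $\phi_1^-=\phi_2$. On any four inputs, take
\[
 U=\operatorname{span}(e_1+e_2,\,e_3-e_4),\qquad W=\operatorname{span}(e_1+e_3,\,e_2-e_4).
\]
In $\F^4$ we have $U\cap W=\F(1,1,1,-1)$ and $(U+W)^\perp=\F(-1,1,1,1)$. Apply Proposition~\ref{basic} and average over the ordered choices of inputs. The result is $2\phi_3^-\le4\phi_2$. Concavity now gives
\[
 \phi_a^-\le\phi_1^-+\frac{a-1}{2}(\phi_3^--\phi_1^-)\le\frac{a+1}{2}\phi_2,
\]
which proves \eqref{fixed}.

For copies of $\rho$, take $|\cI|=m+1$ to get $\phi_m\le\frac{m+1}2\phi_2$. For general inputs, take $\cI=M$. If $m\ge3$, concavity and \eqref{fixed} give $\phi_m\le\phi_{m-1}+\phi_2-\phi_1\le\frac{m+2}2\phi_2$; for $m=2$ the last bound is trivial. In either case, with $c=1$ or $c=2$ respectively, the linear function $k\mapsto k\phi_m/(m+c)$ is at most $\phi_k$ at $k=2$ and at $k=m$. By concavity, the same holds between them.
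\end{proof}

For a pure state, \cite[Corollary 5.9]{Goodarzi} gives the factor $(m-1)/(k-1)$ at admissible scales. Our factor $(m+1)/k$ is smaller whenever $m\ge2k$. In particular, when $2$ and $m$ are nonzero squares in $\F$, every pure $\psi$ satisfies
\[
 \exp f_m(\psi)\le\delta_q[\psi]^{(m+1)/2}.
\]
This is consistent with the sharpness of $m-1$ in \cite{Goodarzi}, whose examples are mixed states.

\subsection{A stronger anchored inequality}

For a singleton anchor with state $\rho$, inequality \eqref{anchored} reads
\[
 f(\{0\}\cup M)\le\sum_J\alpha_Jf(\{0\}\cup J)-(|\alpha|-1)S(\rho),\qquad|\alpha|=\sum_J\alpha_J.
\]
The subtracted term is zero for a pure anchor. We can replace $S(\rho)$ by a quantity that is sensitive to magic. Let $\gamma(\rho)=s(\F(1,-1,-1))-f_2(\rho)$, where $s$ is computed for three copies of $\rho$.

\begin{corollary}\label{strong-anchor}
Let $0\notin M$ and $\rho_0=\rho$. For arbitrary independent inputs and every fractional cover of $M$,
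\[
 f(\{0\}\cup M)\le\sum_J\alpha_Jf(\{0\}\cup J)-(|\alpha|-1)\gamma(\rho)+f_2(\rho).
\]
\end{corollary}

\begin{proof}
Add two copies $a,b$ of $\rho$, each with weight $-1$, and let $R=\{0,a,b\}$. Then $f(R)=f_2(\rho)+\gamma(\rho)$. For $j\in M$, take
\[
 U=\operatorname{span}(e_0+e_j,\,e_a+e_b),\qquad W=\operatorname{span}(e_a+e_j,\,e_0+e_b).
\]
Both have entropy $f(\{0,j\})+f_2(\rho)$. We have $U\cap W^\perp=\F(e_0+e_j-e_a-e_b)$, and $W\cap U^\perp$ is obtained from it by exchanging the identical inputs $0$ and $a$. Proposition~\ref{basic}(iv) therefore gives
\[
 f(R\cup\{j\})\le f(\{0,j\})+f_2(\rho).
\]
For $J\ni j$, apply Lemma~\ref{lines}(ii) to $R\cup\{j\}$ and $\{0\}\cup J$. This yields
\[
 f(R\cup J)-f(R)\le f(\{0\}\cup J)-\gamma(\rho).
\]
Now use $f(\{0\}\cup M)\le f(R\cup M)$ and the fractional-cover inequality at the anchor $R$, which follows from Theorem~\ref{main}(i).
\end{proof}

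The new bound is stronger exactly when $(|\alpha|-1)(\gamma(\rho)-S(\rho))>f_2(\rho)$. The construction in the next proof, with $k=3$, gives pure states with $\gamma/f_2\to1/2$. So for any fixed $|\alpha|>3$ there are anchors for which the improvement is strict.

\subsection{Repeated inputs and optimal coefficients}

\begin{theorem}\label{profiles}
Fix $d$. Let $T$ be a finite set of positive integers with $\{2,3\}\not\subseteq T$; adding elements if necessary, assume $1\in T$ and $|T|\ge2$. Consider the closed convex cone generated by the profiles $(f_m(\rho))_{m\in T}$ of parity-symmetric states on any number of qudits. It consists exactly of the vectors $y$ such that
\begin{enumerate}
\item $y$ is nonnegative, nondecreasing, and concave on $T$;
\item $y_m/m$ is nonincreasing on $T\setminus\{1\}$.
\end{enumerate}
The pure parity-symmetric states generate exactly the face $y_1=0$.
\end{theorem}

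\begin{proof}
Necessity follows from Lemma~\ref{lines}(ii) and \eqref{han}. For the converse, let $a_k(m)=\min(m,k)$. Let $b_k$ agree with $a_k$ for $m\ge2$, with $b_k(1)=0$. Note that $b_1=b_2/2$.

\emph{Decomposition.} Let $y$ satisfy (i) and (ii). Interpolate it linearly between the points of $T\setminus\{1\}$. Extend it as a constant to the right, and along its first linear piece down to $1$; if there is only one point, use a constant throughout. Call the resulting sequence $z$, and set $z_0=0$.

By (ii), the first linear piece has nonnegative intercept. Hence $z$ is concave and nondecreasing on the nonnegative integers. It follows that $z=\sum_{k\ge1}c_ka_k$, where the coefficients $c_k=2z_k-z_{k-1}-z_{k+1}$ are nonnegative and eventually zero. By (i), $0\le y_1\le z_1$. So $y$ is a convex combination of $\sum_kc_ka_k$ and $\sum_kc_kb_k$ on $T$. If $y_1=0$, it equals the latter. It remains to realize $a_k$, and to realize $b_k$ for $k\ge2$ by pure states, up to scaling and limits.

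\emph{Realization.} Let $N$ be large, and let $t_1,\dots,t_N$ be distinct elements of a field $\mathbb K$ of order $d^N$. Identify $\mathbb K^k$ with $\F^n$, where $n=kN$, and put $U_j=\mathbb K\,(1,t_j,\dots,t_j^{k-1})$. By the Vandermonde determinant, the sum of any $m$ distinct $U_j$ has $\F$-dimension $N\min(m,k)$. For $k\ge2$, distinct $U_j$ intersect trivially.

The uniform mixture of the basis states in $U_j$ has stabilizer space $U_j^\perp\times\{0\}$. Their uniform superposition $\varphi_j$ has stabilizer space $U_j^\perp\times U_j$. Both states are parity-symmetric. By Lemma~\ref{lines}(iii), $m$ inputs with distinct labels have convolution entropy $a_k(m)N\log d$ in the first case. In the second case, for $k\geq2$, they have entropy $b_k(m)N\log d$.

In either case, let $\rho$ be the average of the $N$ states. Then $\rho^{\otimes m}$ is a mixture of $N^m$ products. Thus $f_m(\rho)$ exceeds the average of their convolution entropies by a number in $[0,m\log N]$. The labels are distinct with probability at least $1-m^2/N$, and every convolution entropy lies in $[0,kN\log d]$. Consequently $f_m(\rho)/(N\log d)$ tends to $a_k(m)$ or $b_k(m)$, respectively.

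In the second case, purify $\rho$ as $N^{-1/2}\sum_j\ket{\varphi_j}\ket{\xi_j}$, using orthonormal parity-invariant vectors $\xi_j$ on $\ell=O(\log N)$ extra qudits. This state is parity-symmetric. Tracing out the extra qudits of every input commutes with the channels $\cE_W$. By subadditivity and the Araki--Lieb inequality, purification changes $f_m$ by at most $2m\ell\log d=o(N)$.
\end{proof}

The realization of $b_m$ gives pure parity-symmetric states with $f_m/f_k\to m/k$ for $2\le k\le m$. Thus the last bound of Theorem~\ref{growth} is sharp. For general pure states, the optimal factor lies between $m/k$ and $(m+1)/k$.

\subsection{Necessity of the hypotheses}

\begin{proposition}\label{limits}
\begin{enumerate}
\item For every odd prime $d$, there are four pure one-qudit inputs with
\[
 2f(1234)>f(12)+f(34)+f(13)+f(24).
\]
\item For every sufficiently large prime $d$, there is a pure parity-symmetric one-qudit state with $2f_3>3f_2$.
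\end{enumerate}
\end{proposition}

Part (i) shows that the symmetrization cannot be removed from \eqref{exact}. Part (ii) concerns the cut cover of three inputs by pairs of weight $1/2$. It shows that the remainder in \eqref{main-ineq}, and the exclusion of $|M|=3$ in Theorem~\ref{main}(iii)(b), cannot be removed in general.

\begin{proof}
Both examples use the factorization in Lemma~\ref{lines}(i). In the computational basis, the first factor records the sum of the input labels and the second records their differences.

(i) Take $\sqrt{1-p}\,\ket0\pm0+\sqrt p\,\ket{1}$, that is, $\psi_1=\sqrt{1-p}\,\ket0+\sqrt p\,\ket1$, and take $\psi_2=\sqrt{1-p}\,\ket0+\sqrt p\,\ket{-1}$ and $\psi_3=\psi_4=\ket0$. Put $r=2p(1-p)$, and let $h$ be the binary entropy. When one input is $\ket0$, the differences determine all labels. The convolution is then diagonal, with the law of the sum. Thus
\[
 f(13)=f(24)=h(p),\qquad f(34)=0,\qquad f(1234)=h(r)+r\log2.
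\]
For the first two inputs, the labels $(0,0)$ and $(1,-1)$ have sum $0$ and difference in $\{0,2\}$. The labels $(1,0)$ and $(0,-1)$ have sum $\pm1$ and difference $1$. These groups give a Schmidt decomposition with weights $1-r$ and $r$, so $f(12)=h(r)$. As $p\to0$, the left side of the claimed inequality exceeds the right side by
\[
 h(r)+2r\log2-2h(p)=2p\log2+o(p)>0.
\]

(ii) Let $\psi(j)$ be proportional to $\sum_{x\equiv j}e^{-x^2/d}$, where $x$ ranges over the integers and congruences are modulo $d$. This state is parity-symmetric. The substitution $(a,b)=(x+y,x-y)$ gives
\[
 \psi(j_1)\psi(j_2)\ \propto\ \sum_{r\in\{0,1\}}\vartheta_r(j_1+j_2)\,\vartheta_r(j_1-j_2),\qquad
 \vartheta_r(u)=\sum_{\substack{a\equiv u\ (d)\\a\equiv r\ (2)}}e^{-a^2/(2d)}.
\]
The Schmidt rank is at most two, so $f_2\le\log2$.

Next measure three copies in the computational basis, and represent the outcomes by integers $J_i\in(-d/2,d/2)$. On this range the unnormalized amplitude is $e^{-j^2/d}+O(e^{-d/4})$. As $d\to\infty$, all $|J_i|<d/6$ with probability tending to one, and $J_1+J_2+J_3$ becomes uniform modulo $3$. On that event, the first factor determines the integer $J_1+J_2+J_3$, and the second determines the integers $J_1-J_3$ and $J_2-J_3$. Each factor therefore determines $J_1+J_2+J_3$ modulo $3$.

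The mutual information between the two measurements is thus at least $\log3-o(1)$. By Holevo's bound \cite{Holevo}, it is at most the entanglement entropy $f_3$. Since $2\log3>3\log2$, the claim follows.
\end{proof}

\section{Conclusion}\label{sec-end}

Passing from subsets to subspaces reveals a duality of convolution entropy that anchored submodularity does not record. It yields quantum inequalities of Han--Shearer type, with cuts in the role that individual inputs play classically. It also nearly halves the growth exponent of pure states.

Three questions remain. We have not determined all cut covers for which \eqref{exact} holds for arbitrary inputs; the five-cycle is a simple open case. For pure states without parity symmetry, the growth exponent is known only to within $1/2$. Finally, for parity-symmetric states in large dimension $d$, the optimal ratio $f_3/f_2$ lies between $\log_23-o(1)$ and $2$. Its value would be the first step in extending Theorem~\ref{profiles} to all scales.

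\end{document}
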